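# Binary and Multiway Component Decomposition at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies a matrix that is a sum of several terms, each constant on the classes of its own hidden partition. For partitions with two classes, Kueng and Tropp recovered the terms in polynomial time under a condition called Schur independence. Their method needs the exact matrix, which leaves open whether the decomposition can be computed under dense noise. We show that it can, for any numbers of classes. In particular, the sign vectors in $\sum_m\tau_ms_ms_m^T$ are recovered exactly after every entry is changed adversarially by up to $c\min_m|\tau_m|$. Here $c$ depends only on a condition number of the partitions, and no method can reach $c=1/2$. For random sign vectors of length $n$, $c$ is an absolute constant for up to order $\sqrt n$ components, the largest order that Schur independence permits. We also treat rectangular matrices and Gaussian noise.

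## 1 Introduction

A collection of objects can often be clustered in several ways at once. People are grouped by profession, by location and by age, and each grouping contributes to the data observed about them. This idea underlies additive clustering (Shepard and Arabie, 1979), factorial mixtures (Ghahramani, 1995) and latent attribute models for networks (Palla et al., 2012). Ordinary clustering is of little help, since $M$ partitions with two classes each can already produce $2^M$ combinations of labels, most of which never occur in the sample.

Kueng and Tropp (2019, 2021) showed that the two-class problem is nevertheless tractable. If the entrywise products of sign vectors $s_1,\dots,s_M\in\{\pm1\}^n$ are linearly independent, then semidefinite programming extracts those vectors from a convex combination $\sum_m\tau_ms_ms_m^T$. Their guarantees for noisy data concern corruptions, such as sparse errors, that can be removed completely before the factorization starts. They do not cover a small perturbation of every entry.

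In this paper, we give a polynomial-time algorithm that tolerates such perturbations. Its tolerance matches the information-theoretic limit up to a power of a condition number. There is no further loss in $n$, in $M$ or in the ratio of the largest weight to the smallest. The algorithm does not need to know the number of partitions or their numbers of classes, and the partitions may be dependent.

Three observations remove the dependence on the dimension. First, the quadratic equations satisfied by the noiseless rows split over the partitions, and so does the effect of the noise on them. Hence the whole space of equations moves by a small amount in the Frobenius norm. Second, one partition can be isolated by drawing a few random matrices that all nearly vanish on it. This event has inverse polynomial probability and creates a spectral gap of constant size. Third, the labeling errors are summable over the partitions, so that most objects receive all of their labels correctly. Robust regression then corrects the rest.

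Section 2 describes the models and earlier results. Section 3 presents the algorithms, and Section 4 states the assumptions and guarantees. Section 5 discusses limitations. Proofs are collected in Appendix A.

## 2 The model

### 2.1 Superimposed partitions

Let $c_m:[n]\to[K_m]$, $m\in[M]$, be partitions with $K_m\ge2$ nonempty classes. In the *rectangular model*, we observe a matrix $Y$ with rows
$$y_j=\sum_{m=1}^M w_m(c_m(j))+e_j\in\mathbb R^p,\qquad j\in[n].\tag{1}$$
In the *square model*, we observe
$$Y_{ij}=\sum_{m=1}^M A_m(c_m(i),c_m(j))+E_{ij},\qquad i,j\in[n].\tag{2}$$
The vectors $w_m(a)$ and the $K_m\times K_m$ matrices $A_m$ are unknown. The goal is to find the partitions, up to their order and the names of their classes.

Let $\pi_m(a)$ be the proportion of class $a$ in partition $m$. Put $k_m=K_m-1$ and $r=\sum_mk_m$. Choose $\varphi_m:[K_m]\to\mathbb R^{k_m}$ so that the constant $1$ and the coordinates of $\varphi_m$ form an orthonormal basis of $L^2(\pi_m)$. Then
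$$\varphi_m(a)^T\varphi_m(a')=\frac{\mathbf 1(a=a')}{\pi_m(a)}-1,\qquad |\varphi_m(a)-\varphi_m(a')|\ge2\quad(a\ne a').\tag{3}$$
Let $z_j\in\mathbb R^r$ have blocks $z_{mj}=\varphi_m(c_m(j))$. Model (1) becomes
$$y_j=\mu+Wz_j+e_j,\qquad W\in\mathbb R^{p\times r},$$
and its signal strength is $\lambda=\sigma_r(W)$. The signal strength of model (2) is
$$\tau=\min_m\sigma_{\min}(\Theta_m),\qquad \Theta_m=\sum_{a,b}\pi_m(a)\pi_m(b)A_m(a,b)\varphi_m(b)\varphi_m(a)^T .$$
We assume that $\lambda>0$ in (1) and $\tau>0$ in (2). For a weighted sum of co-membership matrices, $A_m=\tau_mI$, one has $\tau\ge\min_{m,a}|\tau_m|\pi_m(a)$.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Spaces of matrices and of linear maps carry the Frobenius inner product. The average over $j\in[n]$ is $\mathbb E_n$, and $\|f\|_q=(\mathbb E_n|f|^q)^{1/q}$. Functions on $[n]$ carry the norm $\|\cdot\|_2$.

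The orthogonal projector onto a subspace $U$ is $\Pi_U$. For a linear map $F$, $\mathrm{Low}(F,\delta)$ is the span of the eigenvectors of $F^*F$ with eigenvalues at most $\delta^2$.

Let $\mathbb S$ be the space of symmetric $r\times r$ matrices. Let $\mathcal D\subset\mathbb S$ consist of the block-diagonal ones, with blocks of sizes $k_1,\dots,k_M$. The coordinate projector onto block $m$ of $\mathbb R^r$ is $J_m$.

### 2.3 Review of the existing results

We call the partitions *Schur independent* if the following functions on $[n]$ are linearly independent: the constant, the coordinates of $z$, and the products of two coordinates from different blocks. When all $K_m=2$, this is the condition of Kueng and Tropp (2021) for binary components. For sign components, they require only that the constant and the products $s_m\odot s_{m'}$, $m<m'$, be independent. Either condition forces $M=O(\sqrt n)$. Luh (2026) recently studied this independence for random signs at the dimension threshold, with an application to the noiseless decomposition.

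Slawski et al. (2013) factor matrices with binary components by a search that is exponential in $M$. Jaffe et al. (2018) allow Gaussian noise and dependent binary factors. They rely on the eigenpairs of a tensor, of which there can be exponentially many.

Several ingredients of our procedure are known. Van der Veen (1997) separates binary signals by solving linearized quadratic equations and diagonalizing the solutions jointly. Noroozi and Pensky (2022) represent a partition by the tensor square of its centered indicator space. Commutation equations are used for block diagonalization by Maehara and Murota (2011) and Cai and Liu (2017), and for robust vector space decomposition by Chandra et al. (2024). Splitting by one typical random matrix loses powers of the dimension, because its eigenvalue gaps are small.

Ma et al. (2016) and Schramm and Steurer (2017) avoid such losses in tensor decomposition by waiting for one Gaussian coefficient to be unusually large. We wait for several coefficients to be unusually small. This keeps the exponent of the running time independent of the conditioning.

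## 3 Recovery procedure

### 3.1 Finding the subspaces

A quadratic function of $z_{mj}$ depends only on $c_m(j)$, so it is also an affine function of $z_{mj}$. Every matrix in $\mathcal D$ therefore gives a quadratic equation satisfied by all rows. Schur independence says that there are no other equations. Algorithm 1 estimates these equations and splits them into blocks.

> **Algorithm 1: Finding the subspaces**
>
> **Input:** Matrix $Y$, a bound $\nu\ge\max_j|e_j|$, parameter $\delta$.
>
> **Output:** Vectors $\hat x_j\in\mathbb R^r$ and subspaces $\hat U_m\subset\mathbb R^r$.
>
> **Steps:**
>
> **1.** Let $r$ be the number of eigenvalues of the empirical covariance of the rows that exceed $4\nu^2$. Collect these eigenvalues in a diagonal matrix $\Lambda$ and their eigenvectors in $V$. Set $H=\Lambda^{-1/2}V^T$ and $\hat x_j=H(y_j-\mathbb E_ny)$.
>
> **2.** Let $\hat F$ send $(b,B)\in\mathbb R^r\times\mathbb S$ to the function $j\mapsto b^T\hat x_j+\hat x_j^TB\hat x_j$ minus its average. Set $\hat{\mathcal K}=\mathrm{Low}(\hat F,\delta)$ and $\hat{\mathcal L}=\{B:(b,B)\in\hat{\mathcal K}\text{ for some }b\}$.
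>
> **3.** For $P\in\mathbb R^{r\times r}$, let $\hat\Psi(P)$ be the linear map $B\mapsto P\,\Pi_{\hat{\mathcal L}}(B)-\Pi_{\hat{\mathcal L}}(B)P^T$ on $\mathbb S$. Set $\hat{\mathcal C}=\mathrm{Low}(\hat\Psi,\delta)$.
>
> **4.** Let $t=\lceil\log(2r)/(5\log(1/\delta))\rceil$, and run the following trial $\lceil\delta^{-10t}\rceil$ times. Draw standard Gaussian $r\times r$ matrices $G_1,\dots,G_t$, and stack the matrices $t^{-1/2}\Pi_{\hat{\mathcal C}}(G_l)$ into $\hat R\in\mathbb R^{tr\times r}$. If $\hat R$ has no singular value in $(\delta^8,\delta^7)$ and $\mathrm{Low}(\hat R,\delta^8)\neq\{0\}$, record this subspace.
>
> **5.** Go through the recorded subspaces in order of increasing dimension. Keep $U$ unless $\|(I-\Pi_U)\Pi_{U'}\|\le\sqrt\delta$ for some $U'$ kept earlier.

Step 4 makes at most $4r^2\delta^{-10}+1$ trials.

### 3.2 Finding the labels

Algorithm 2 starts from $K$-means and then alternates regression with rounding, in the manner of Talwar et al. (1996). Write $\hat X_j=(1,\hat x_j)$. Except in Section 3.3, put $\hat\Gamma=\mathbb E_n\hat X\hat X^T=I$.

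> **Algorithm 2: Labeling**
>
> **Input:** The output of Algorithm 1.
>
> **Output:** Partitions $\hat c_m$.
>
> **Steps** (for each $m$):
>
> **1.** Split the points $\Pi_{\hat U_m}\hat x_j$ into $\dim\hat U_m+1$ classes by a polynomial-time constant-factor approximation to $K$-means (Jain and Vazirani, 2001).
>
> **2.** Repeat $\lceil\log_2(2n)\rceil+1$ times: with $\hat\chi_a$ the indicator of the current class $a$, set $\hat\beta_a=\hat\Gamma^{-1}\mathbb E_n[\hat\chi_a\hat X]$, and relabel each $j$ by $\arg\max_a\hat X_j^T\hat\beta_a$.

In the square model, we add one more stage.

> **Algorithm 3: Exact recovery in the square model**
>
> **Input:** Matrix $Y$, a bound $\nu^2\ge\max_in^{-1}\sum_jE_{ij}^2$, parameter $\delta$.
>
> **Output:** The partitions.
>
> **Steps:**
>
> **1.** Run Algorithms 1 and 2 with the noise bound $\sqrt n\,\nu$.
>
> **2.** For each $i$, minimize $\sum_j|Y_{ij}-a_i-\sum_mf_{im}(\hat c_m(j))|$ over numbers $a_i$ and functions $f_{im}$ with $\sum_bf_{im}(b)=0$.
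>
> **3.** Put $i$ and $i'$ in the same class of partition $m$ if $\max_b|f_{im}(b)-f_{i'm}(b)|\le\nu/\delta$.

All three algorithms take time polynomial in the size of $Y$ and in $1/\delta$. We count real arithmetic operations and treat eigendecompositions as exact.

### 3.3 Modification for Gaussian noise

Suppose that the $e_j$ in (1) are independent $N(0,\sigma^2I_p)$ vectors, with $\sigma$ and $r$ known. Draw independent standard Gaussian vectors $g_j',g_j''\in\mathbb R^p$, and set $y_j^\pm=y_j\pm\sigma g_j'$. Let $\hat\Sigma$ be the empirical covariance of the $y_j^+$. Build $H$ from the top $r$ eigenpairs of $\hat\Sigma-2\sigma^2I$, and put
$$\hat x_j=H(y_j^--\mathbb E_ny^+),\qquad \tilde x_j=\hat x_j+\mathrm i\sqrt2\,\sigma Hg_j'' .$$
The imaginary noise cancels the real noise in expectation. With $\Phi(x)=(x,xx^T)$ and $\hat m=\mathrm{Re}\,\mathbb E_n\Phi(\tilde x)$, define
$$\hat Q=\mathrm{Re}\,\mathbb E_n\Phi(\tilde x)\Phi(\tilde x)^T-\hat m\hat m^T,\qquad \hat\Gamma=\mathrm{Re}\,\mathbb E_n(1,\tilde x)(1,\tilde x)^T .$$
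Use $\hat Q$ in place of $\hat F$ in Algorithm 1, and this $\hat\Gamma$ in Algorithm 2.

## 4 Theoretical guarantees

### 4.1 Assumptions

The partitions are deterministic. We measure their conditioning by a number $\kappa\ge2$ for which the following hold.

**A1.** $\pi_m(a)\ge\kappa^{-2}$ for all $m$ and $a$.

**A2.** $\|b^Tz\|_4\le\kappa|b|$ for all $b\in\mathbb R^r$.

**A3.** For all $a\in\mathbb R$, $b\in\mathbb R^r$ and $B\in\mathbb S$ with zero diagonal blocks,
$$\|a+b^Tz+z^TBz\|_2^2\ge\kappa^{-2}\left(|b|^2+\|B\|_F^2\right).$$

Assumptions A1 and A2 always hold for some finite $\kappa$. Assumption A3 does so exactly when the partitions are Schur independent. For random partitions, $\kappa$ stays bounded as the problem grows.

**Lemma 1.** *Let all labels $c_m(j)$ be independent, with laws that do not depend on $j$ and that give each class probability at least $\pi_0$. There are positive $\kappa,C_1,c_1$, depending only on $\pi_0$, such that, if $n\ge C_1r^2$, then A1–A3 hold with probability at least $1-C_1e^{-c_1\sqrt n}$.*

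Below, $u\lesssim v$ means $u\le\kappa^Cv$ for an absolute constant $C$. All theorems assume A1–A3 and
$$0<\delta\le\kappa^{-C_0},\tag{4}$$
where $C_0$ is a sufficiently large absolute constant.

### 4.2 Guarantees under adversarial noise

**Theorem 1.** *In model (1), let $\max_j|e_j|\le\nu$ and $\eta=\nu/\lambda\le\delta^{12}$. With probability at least $1-\delta$, Algorithms 1 and 2 find $M$ and all $K_m$, and, up to relabeling,*
$$\sum_{m=1}^M\#\{j:\hat c_m(j)\ne c_m(j)\}\lesssim\eta^2n.\tag{5}$$
*If also $\eta\sqrt r\le\delta$, then all labels are correct on the same event.*

The left side of (5) counts errors among all $Mn$ labels, while the right side does not grow with $M$.

The factor $\sqrt r$ in the last claim is necessary up to $\sqrt{\log n}$. To see this, let $y_j=u_j$ be uniform sign vectors in $\mathbb R^r$. Obtain $u_1'$ by flipping one coordinate of $u_1$, and put $W'=I+r^{-1}(u_1-u_1')u_1'^T$. Then $W'u_1'=u_1$ and $\|W'-I\|=2/\sqrt r$. With high probability, $|W'u_j-u_j|=O(\sqrt{\log n/r})$ for all $j>1$. Hence two different labelings explain the same data at that noise level.

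In the square model, this obstruction disappears.

**Theorem 2.** *In model (2), let $\max_in^{-1}\sum_jE_{ij}^2\le\nu^2$ with $\nu\le\delta^{13}\tau$. Then Algorithm 3 recovers all partitions exactly with probability at least $1-\delta$.*

For sign vectors $s_m$, let $\kappa$ refer to the partitions of $2n$ objects given by the vectors $(s_m,-s_m)$.

**Corollary 1.** *This $\kappa$ is finite for every family of sign vectors that is Schur independent in the sense of Kueng and Tropp. Let*
$$Y=\sum_{m=1}^M\tau_ms_ms_m^T+E,\qquad \max_{i,j}|E_{ij}|\le\nu\le\delta^{13}\min_m|\tau_m|,$$
*with arbitrary nonzero real $\tau_m$. Given $Y$, $\nu$ and $\delta$, all vectors $\pm s_m$ are recovered exactly, in time polynomial in $n$ and $1/\delta$, with probability at least $1-\delta$. For uniform random signs and $M\le c\sqrt n$, with high probability one can take $\delta$ to be an absolute constant. For $M\ge 2$, no method can guarantee recovery at $\nu=\frac12\min_m|\tau_m|$.*

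### 4.3 Guarantees under Gaussian noise

Random noise can be much larger than adversarial noise.

**Theorem 3.** *In the setting of Section 3.3, let $\omega=\sigma/\lambda$, and suppose that*
$$n\ge\delta^{-26}r^4(1+\omega)^8,\qquad \omega^2\left(\sqrt{p/n}+p/n\right)\le\delta.\tag{6}$$
*Then the following hold with probability at least $1-6\delta$.*

*(a) Algorithm 1 returns $M$ subspaces. The matrices $H_m=\Pi_{\hat U_m}H$ satisfy $\|H_m\|\lesssim1/\lambda$ and $\|H_mW-T_m\|\lesssim\delta$, for matrices $T_m=T_mJ_m$ such that $|T_mv|\ge|J_mv|/(2\kappa)$ for all $v$.*

*(b) If also $\omega\sqrt{\log n}\le\delta$, then Algorithm 2 recovers all partitions exactly.*

Part (a) separates dependent categorical factors at any noise level from polynomially many samples: $H_m$ retains factor $m$ and suppresses the others.

Part (b) applies to $Y=\sum_m\tau_ms_ms_m^T+\sigma G$, with uniform random signs and a standard Gaussian matrix $G$. By Lemma 1 and inequality (12) below, it gives exact recovery when
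$$M\le cn^{1/4},\qquad \sigma\le c\min_m|\tau_m|\sqrt{n/\log n}.$$
This noise level is optimal up to a constant. Indeed, the $n$ models obtained by flipping one entry of the weakest component have pairwise Kullback–Leibler divergences $O(n\min_m\tau_m^2/\sigma^2)$, so Fano's inequality applies.

## 5 Discussion

Schur independence makes the decomposition computable under noise as well as without it. For well-conditioned partitions, adversarial noise can be a constant fraction of the weakest component, however many components there are.

The results have limitations. We have not optimized the powers of $\kappa$, so the tolerance is optimal in order only for bounded $\kappa$. Theorem 3 needs $r=O(n^{1/4})$, while Theorems 1 and 2 reach $r$ of order $\sqrt n$. We do not know the optimal noise level for sparse Bernoulli observations, or whether noise can be tolerated efficiently beyond Schur independence.

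## Appendix A. Proofs

The proofs use finitely many implicit exponents, none of which depends on $C_0$. By (4), a quantity $\lesssim\delta^a$ is therefore smaller than any quantity $\gtrsim\delta^{a-1/2}$. Assumptions A1–A3 and (3) give
$$K_m\le\kappa^2,\qquad |z_{mj}|\le\kappa,\qquad \kappa^{-2}I\preceq\Sigma:=\mathbb E_nzz^T\preceq\kappa^2I .$$

In both noise models, the noiseless version of $\hat x_j$ will have the form
$$x_j=Tz_j+h,\qquad \|T\|,\|T^{-1}\|\le2\kappa,\qquad |h|\le1.\tag{7}$$
Put $S=T^{-T}$, $U_m=\mathrm{range}(SJ_m)$ and $\mathcal L=\{SDS^T:D\in\mathcal D\}$. Since $(SJ_mv')^TTv=v'^TJ_mv$, the matrix $T_m=\Pi_{U_m}T$ satisfies
$$T_m=T_mJ_m,\qquad |T_mv|\ge|J_mv|/(2\kappa).\tag{8}$$

The following lemmas are proved in Section A.5.

**Lemma 2.** *Let $F$ be a linear map and $U$ a subspace of its domain. Suppose that $\|F\Pi_U\|_F\le\epsilon$, that $|Fv|\ge\gamma|v|$ for $v\perp U$, and that $\epsilon\le\delta<\gamma$. Then $\hat U=\mathrm{Low}(F,\delta)$ has the same dimension as $U$, and $\|\Pi_{\hat U}-\Pi_U\|_F\le\sqrt2\,\epsilon/\gamma$.*

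**Lemma 3.** *Under (7), define $F$ as in Step 2 of Algorithm 1 with $x_j$ in place of $\hat x_j$, and let $\mathcal K=\ker F$.*

*(a) For $D\in\mathcal D$, one has $z_j^TDz_j=\mathrm{tr}D+\ell(D)^Tz_j$. Block $m$ of $\ell(D)$ is a linear function $\ell_m(D_m)$ of the $m$-th block of $D$, and $|\ell_m(D_m)|\le\kappa^2\|D_m\|_F$.*

*(b) $\mathcal K$ consists of the pairs with $B=SDS^T$ and $b=-S\ell(D)-2Bh$, where $D\in\mathcal D$. Moreover, $\|Fv\|_2\gtrsim|v|$ for $v\perp\mathcal K$.*

*(c) If $\|\Pi_{\hat{\mathcal K}}-\Pi_{\mathcal K}\|_F\lesssim\delta^{12}$, then $\|\Pi_{\hat{\mathcal L}}-\Pi_{\mathcal L}\|_F\le\delta^{11}$.*

**Lemma 4.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^r$ be independent, with $n\ge r^2$. Suppose that, for unit $b$, the even moments of $b^T\xi_j$ are at most those of $N(0,L^2)$. With probability at least $1-e^{-2\sqrt n}$, one has $\|b^T\xi\|_4\le CL|b|$ for all $b$.*

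### A.1 Recovery of the subspaces from approximate equations

**Proposition 1.** *Let (7) hold and $\|\Pi_{\hat{\mathcal L}}-\Pi_{\mathcal L}\|_F\le\delta^{11}$. With probability at least $1-\delta$, Steps 3–5 of Algorithm 1 return exactly $M$ subspaces. After reordering, $\dim\hat U_m=k_m$ and $\|\Pi_{\hat U_m}-\Pi_{U_m}\|\lesssim\delta$.*

**Proof.** *Step 3.* Let $P_m=SJ_mS^{-1}$ and $\mathcal C=\mathrm{span}(P_1,\dots,P_M)$. Since $1\le k_m\le\kappa^2$,
$$|g|\lesssim\Big\|\sum_mg_mP_m\Big\|_F\lesssim|g|,\qquad g\in\mathbb R^M.\tag{9}$$
Define $\Psi$ like $\hat\Psi$, with $\mathcal L$ in place of $\hat{\mathcal L}$. For $P=SP'S^{-1}$, the map $\Psi(P)$ sends $SDS^T$ to $S(P'D-DP'^T)S^T$. In particular, $\Psi$ vanishes on $\mathcal C$.

With $E^{ab}$ the matrix units, let $D$ run through the orthonormal basis of $\mathcal D$ formed by the $E^{aa}$ and by the $(E^{ab}+E^{ba})/\sqrt2$ with $a<b$ in one block. For the latter matrices, keep only the entries $(a,b)$ and $(b,a)$ of $P'D-DP'^T$. This gives
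$$\sum_D\|P'D-DP'^T\|_F^2\ge2\sum_{a\ne b}(P'_{ab})^2+\sum_{\substack{a<b\\ \text{same block}}}(P'_{aa}-P'_{bb})^2 .$$
The right side is at least the squared distance from $P'$ to $\mathrm{span}(J_1,\dots,J_M)$. Hence $\|\Psi(P)\|_F\gtrsim\mathrm{dist}(P,\mathcal C)$.

Let $N_l$ be the images of an orthonormal basis of $\mathbb S$ under $\Pi_{\hat{\mathcal L}}-\Pi_{\mathcal L}$, so that $\sum_l\|N_l\|_F^2\le\delta^{22}$. Then
$$\|\hat\Psi(P)-\Psi(P)\|_F^2\le4\sum_l\|PN_l\|_F^2 .$$
It follows that $\|\hat\Psi(P)\|_F\gtrsim\|P\|_F$ for $P\perp\mathcal C$. Since $\sum_m\|P_mN\|_F^2\lesssim\|N\|_F^2$, it also follows that $\sum_m\|\hat\Psi(P_m)\|_F^2\lesssim\delta^{22}$. By (9), $\|\hat\Psi\Pi_{\mathcal C}\|_F\lesssim\delta^{11}$. Lemma 2 yields
$$\epsilon:=\|\Pi_{\hat{\mathcal C}}-\Pi_{\mathcal C}\|_F\lesssim\delta^{11}.$$

*Noise in Step 4.* Define $R$ like $\hat R$, with $\mathcal C$ in place of $\hat{\mathcal C}$. As a function of the Gaussian entries, $\|\hat R-R\|_F$ has mean at most $\epsilon$ and Lipschitz constant at most $\epsilon/\sqrt t$. By Gaussian concentration, it exceeds $\epsilon(1+1/\delta)$ with probability at most $e^{-t/(2\delta^2)}$. Therefore $\|\hat R-R\|\le\delta^9$ in all trials, except with probability at most $2(\delta^{-10}e^{-1/(2\delta^2)})^t\le\delta/2$.

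Write $\Pi_{\mathcal C}(G_l)=\sum_mg_{lm}P_m$ and $\rho_m^2=t^{-1}\sum_lg_{lm}^2$. Up to factors $\kappa^{\pm C}$, $|Ru|^2$ equals $\sum_m\rho_m^2|J_mS^{-1}u|^2$. Up to such factors, the ordered singular values of $R$ are thus the ordered numbers $\rho_m$, each repeated $k_m$ times.

*Every recorded subspace is close to a sum of blocks.* Suppose that $\|\hat R-R\|\le\delta^9$ and that a subspace $U$ of dimension $q$ is recorded. By Weyl's inequality, the first $q$ entries of the above list are $\lesssim\delta^8$, and the others are $\gtrsim\delta^7$. Let $\mathcal I=\{m:\rho_m\le\delta^{7.5}\}$. Then $U_{\mathcal I}=\bigoplus_{m\in\mathcal I}U_m$ has dimension $q$. Each unit vector $u\in U_{\mathcal I}$ satisfies
$$\delta^7|(I-\Pi_U)u|\le|\hat Ru|\lesssim\delta^8 .$$
Hence $\|\Pi_U-\Pi_{U_{\mathcal I}}\|\lesssim\delta$.

*Every single block is recorded.* Let $\mathcal E_m$ be the event that $\rho_m\le\delta^9$ and $\rho_{m'}\ge\delta^6$ for all $m'\ne m$. If it occurs and $\|\hat R-R\|\le\delta^9$, then the trial records a subspace with $\mathcal I=\{m\}$.

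The vectors $(g_{lm})_m$, $l\in[t]$, are independent centered Gaussians. By (9), the eigenvalues of their covariance lie in $[\kappa^{-C},\kappa^C]$. Thus
$$\mathbb P(\rho_m\le\delta^9)\ge\prod_l\mathbb P(|g_{lm}|\le\delta^9)\ge\delta^{9.5t}.$$
Given $(g_{lm})_l$, the variables $g_{lm'}$, $l\in[t]$, are independent Gaussians with variances $\gtrsim1$. A ball of radius $\delta^6\sqrt t$ in $\mathbb R^t$ has volume at most $(\sqrt{2\pi e}\,\delta^6)^t$. So the conditional probability of $\rho_{m'}<\delta^6$ is at most $\delta^{5t}\le1/(2r)$. A union bound over $m'$ gives $\mathbb P(\mathcal E_m)\ge\delta^{9.5t}/2$.

Since $M\le\delta^{-5t}$, the probability that some $\mathcal E_m$ occurs in no trial is at most $\delta^{-5t}\exp(-\delta^{-t/2}/2)\le\delta/2$.

*Step 5.* Let recorded subspaces $U,U'$ correspond to $\mathcal I,\mathcal I'$. If $\mathcal I'\subset\mathcal I$, then $\|(I-\Pi_U)\Pi_{U'}\|\lesssim\delta$. Otherwise this norm is $\gtrsim1$, since a unit vector of $U_m$ with $m\in\mathcal I'\setminus\mathcal I$ is at distance $\gtrsim1$ from $U_{\mathcal I}$. Step 5 therefore keeps one subspace for each singleton and nothing else. ∎

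### A.2 Proof of Theorem 1

*Whitening.* The centered rows are $Wz_j+e_j'$, with $|e_j'|\le2\nu$. By Weyl's inequality, the centered data matrix divided by $\sqrt n$ has $r$ singular values of size at least $\lambda/\kappa-2\nu\ge\lambda/(2\kappa)>2\nu$. The others are at most $2\nu$. Hence Step 1 finds $r$, and $\|H\|\le2\kappa/\lambda$.

With $T=HW$, we have $\hat x_j=Tz_j+\xi_j$ and $|\xi_j|\le4\kappa\eta$. Since $\mathbb E_n\hat x\hat x^T=I$, every unit $u$ satisfies $\big||\Sigma^{1/2}T^Tu|-1\big|\le4\kappa\eta$. So (7) holds with $h=0$. Put $\zeta_j=T^{-1}\xi_j$, with blocks $\zeta_{mj}$, and let
$$\epsilon_m^2=\mathbb E_n|\zeta_m|^2,\qquad\text{so that}\qquad\sum_m\epsilon_m^2\lesssim\eta^2.\tag{10}$$

*The equations.* Up to centering, $(\hat F-F)(b,B)$ equals $b^T\xi+\xi^TB(2x+\xi)$. Since $\mathbb E_n|Bx|^2\lesssim\|B\|_F^2$, we get $\|\hat F-F\|\lesssim\eta$. By Lemma 3(b), $\|\hat Fv\|_2\gtrsim|v|$ for $v\perp\mathcal K$.

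Now apply $\hat F$ to the element of $\mathcal K$ indexed by $D$. By Lemma 3(a), the result is the centered version of
$$j\mapsto\sum_m\left[\zeta_{mj}^TD_m(2z_{mj}+\zeta_{mj})-\ell_m(D_m)^T\zeta_{mj}\right].$$
The $m$-th term is a linear functional of $D_m$ with norm $\lesssim|\zeta_{mj}|$. Sum the squares over an orthonormal basis of $\mathcal D$ and average over $j$. Centering can only reduce the result, and $\|SDS^T\|_F\gtrsim\|D\|_F$. We obtain
$$\|\hat F\Pi_{\mathcal K}\|_F^2\lesssim\sum_m\epsilon_m^2\lesssim\eta^2 .$$
This bound does not involve $M$. Lemmas 2 and 3(c) now verify the hypothesis of Proposition 1, and we work on the event of that proposition.

*Initial labels.* This step is standard (see Lei and Rinaldo, 2015). Fix $m$ and put $o_j=\Pi_{U_m}x_j$. By (3) and (8), $o_j$ depends only on $c_m(j)$, and its $K_m$ values are at least $1/\kappa$ apart. Since $\Pi_{\hat U_m}-\Pi_{U_m}$ has rank at most $2\kappa^2$, we have $\mathbb E_n|\Pi_{\hat U_m}\hat x-o|^2\lesssim\delta^2$. The centers $\bar o_j$ assigned by approximate $K$-means therefore satisfy $\mathbb E_n|\bar o-o|^2\lesssim\delta^2$.

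Call row $j$ good if $|\bar o_j-o_j|<1/(2\kappa)$. The other rows form a fraction $\lesssim\delta^2$, so by A1 every class has a good row. Good rows of different classes have different centers, and there are only $K_m$ centers. Hence all good rows are labeled correctly, and the error fraction $\alpha$ is at most $\delta$.

*Refinement.* Let $\hat{\mathcal V}$ be the space of affine functions of $\hat x$. The score $f_a=\hat X^T\hat\beta_a$ is the projection of $\hat\chi_a$ onto $\hat{\mathcal V}$. By (3), the true indicator is $\chi_a=\pi_m(a)(1+\varphi_m(a)^Tz_m)$. Replacing $z_m$ by $z_m+\zeta_m$ gives a function $\tilde\chi_a\in\hat{\mathcal V}$ with $|\tilde\chi_a-\chi_a|\le|\zeta_m|$.

By A2 and the bound on $\xi_j$, every $f\in\hat{\mathcal V}$ satisfies $\|f\|_4\lesssim\|f\|_2$. By Hölder's inequality, the projection of $\hat\chi_a-\chi_a$ onto $\hat{\mathcal V}$ has norm $\lesssim\alpha^{3/4}$. Thus $\|f_a-\chi_a\|_2\lesssim\alpha^{3/4}+\epsilon_m$. A row is mislabeled only if $|f_a-\chi_a|\ge1/2$ for some $a$, so the next error fraction satisfies
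$$\alpha'\lesssim\alpha^{3/2}+\epsilon_m^2.\tag{11}$$

For $\alpha\le\delta$, this gives $\alpha'\le\alpha/2+\kappa^C\epsilon_m^2\le\delta$. After $\lceil\log_2(2n)\rceil$ or more rounds, $\alpha\le1/(2n)+2\kappa^C\epsilon_m^2$. As $\alpha$ is a multiple of $1/n$, it follows that $\alpha\le4\kappa^C\epsilon_m^2$. Summing over $m$ and using (10) proves (5).

In the last round, $\|f_a-\tilde\chi_a\|_2\lesssim\eta$. This function belongs to $\hat{\mathcal V}$, and $|\hat X_j|\lesssim\sqrt r$. Hence $\max_j|f_a(j)-\chi_a(j)|\lesssim\eta\sqrt r$, which is below $1/2$ when $\eta\sqrt r\le\delta$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $Z$ have rows $z_j^T$, and let $\Theta$ be block-diagonal with blocks $\Theta_m$. Expand each $A_m$ in the basis $(1,\varphi_m)$. This shows that the rows of (2) follow (1) with $W=Z\Theta+\mathbf 1u^T$ for some $u\in\mathbb R^r$. Since $\mathbf 1^TZ=0$,
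$$\lambda\ge\sqrt n\,\tau/\kappa.\tag{12}$$
Thus Theorem 1 applies with $\eta\le\kappa\nu/\tau\le\delta^{12}$.

Let $\mathcal B$ be the set of objects with at least one wrong label, and let $\hat z_j$ have blocks $\varphi_m(\hat c_m(j))$. By (5),
$$|\mathcal B|/n\lesssim\eta^2,\qquad\mathbb E_n|\hat z-z|^2\lesssim\eta^2.\tag{13}$$

Fix $i$. Let $f^*_{im}$ be $A_m(c_m(i),\cdot)$ shifted to have sum zero, and let $a_i^*$ absorb the shifts. The residual of these parameters at $j\notin\mathcal B$ is $E_{ij}$. As a function of the labels, the difference between the fitted and the true additive models has the form $\Delta(z)=a+v^Tz$. Put $N^2=a^2+|v|^2$.

As in $\ell_1$ decoding (Candès and Tao, 2005), optimality and the triangle inequality give
$$\sum_{j\notin\mathcal B}|\Delta(z_j)|\le\sum_{j\in\mathcal B}|\Delta(\hat z_j)|+2\sum_j|E_{ij}| .$$
Add $\sum_{j\in\mathcal B}|\Delta(z_j)|$ to both sides. The Cauchy–Schwarz inequality and (13) yield $\|\Delta(z)\|_1\le\kappa^C\eta N+2\nu$. On the other hand, Hölder's inequality and A2 give
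$$\|\Delta(z)\|_1\ge\|\Delta(z)\|_2^3\big/\|\Delta(z)\|_4^2\gtrsim N .$$
Hence $N\lesssim\nu$. The function $f_{im}-f_{im}^*$ has sum zero and equals $v_m^T\varphi_m$ up to a constant. Consequently, $\max_b|f_{im}(b)-f^*_{im}(b)|\lesssim\nu$ for every $i$ and $m$.

If $c_m(i)=c_m(i')$, then $f^*_{im}=f^*_{i'm}$. Otherwise, the standard deviation of $f^*_{im}-f^*_{i'm}$ under $\pi_m$ is $|\Theta_m(z_{mi}-z_{mi'})|\ge2\tau$, so its largest absolute value is at least $2\tau$. The threshold $\nu/\delta$ separates the two cases. This proves Theorem 2. ∎

For the corollary, apply Theorem 2 to $\begin{pmatrix}Y&-Y\\-Y&Y\end{pmatrix}$. Its partitions are balanced, the coordinates of $z$ are the signs themselves, and $\tau=\min_m|\tau_m|$.

On the doubled set, linear functions of $z$ are orthogonal to constants and to quadratic forms. The vectors $s_m$ are linearly independent, because multiplying a linear relation entrywise by $s_1$ would contradict Schur independence. So $\kappa$ is finite. Doubling preserves the fourth moments of linear forms in the signs, and it lowers the mean square of any polynomial by at most a factor of two. The claim for random signs thus follows from the bounds for $z^\circ$ in the proof of Lemma 1.

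Finally, halve the weight of the weakest component. The resulting matrix is within $\frac12\min_m|\tau_m|$ entrywise of both the original sum and the sum without that component. Both families satisfy A1–A3 with the same $\kappa$, so no method can be correct for both. ∎

### A.4 Proof of Theorem 3

*Whitening.* The noise matrices of $y^+$ and $y^-$ are $\sqrt2\sigma G^+$ and $\sqrt2\sigma G^-$, with $G^\pm$ independent and standard Gaussian. Let $\theta=(2\sqrt p+1/\delta)/\sqrt n$. By (6), $\omega^2(\theta+\theta^2)\le C\delta$.

The matrix $Z\Sigma^{-1/2}/\sqrt n$ has orthonormal columns, and $r\le p$. The usual bounds for singular values of Gaussian matrices (Vershynin, 2018) give, with probability at least $1-\delta$,
$$\|\Sigma^{-1/2}Z^TG^+\|\le n\theta,\qquad|\mathbb E_ng^+|\le\theta,\qquad\|\mathrm{Cov}_n(g^+)-I\|\le C(\theta+\theta^2).$$
Here $g_j^+$ are the rows of $G^+$, and $\mathrm{Cov}_n$ is the empirical covariance. Expand $\hat\Sigma$ and bound the cross term by $2uv\le u^2/2+2v^2$. We obtain
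$$\tfrac12W\Sigma W^T-C\delta\lambda^2I\preceq\hat\Sigma-2\sigma^2I\preceq\tfrac32W\Sigma W^T+C\delta\lambda^2I .$$
Hence $\|H\|\le2\kappa/\lambda$, and $T=HW$ satisfies $I/3\preceq T\Sigma T^T\preceq3I$. So (7) holds with $h=-\sqrt2\sigma H\,\mathbb E_ng^+$.

Condition on $y^+$. Then $\xi_j=\hat x_j-x_j$ are independent centered Gaussian vectors whose covariance has norm $\lesssim\omega^2$.

*Part (a).* The law of $\tilde x_j-x_j$ is invariant under multiplication by a complex number of modulus one. So its homogeneous polynomials of positive degree have mean zero, and $\mathbb E\,q(\tilde x_j)=q(x_j)$ for every polynomial $q$. Also, $\mathbb E|\Phi(\tilde x_j)|^4\lesssim r^4(1+\omega)^8$.

Let $Q=F^*F=\mathrm{Cov}_n(\Phi(x))$. Independence over $j$ and (6) give
$$\mathbb E\|\hat Q-Q\|_F\lesssim r^2(1+\omega)^4/\sqrt n\le\delta^{13}.$$
By Markov's inequality, $\|\hat Q-Q\|_F\lesssim\delta^{12}$ with probability at least $1-\delta$. By Lemma 3(b), $Q$ vanishes on $\mathcal K$, and its other eigenvalues are $\gtrsim1$. Lemma 2 applied to $\hat Q$, together with Lemma 3(c), Proposition 1 and (8), proves (a).

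*Part (b).* Put $X_j=(1,x_j)$ and $\Gamma=\mathbb E_nXX^T$. By (7), $\|\Gamma\|,\|\Gamma^{-1}\|\lesssim1$. Each of the at most $2r$ true class indicators can be written as $\chi_a=X^T\beta_a$, where $\beta_a=\Gamma^{-1}\mathbb E_n[\chi_aX]$ and $|\beta_a|\lesssim1$. Let $\iota=r/(\delta\sqrt n)\le\delta^{12}/r$. Outside an event of probability $3\delta$, the following bounds hold for all indicators, all $j$ and all $u$:
$$\|\hat\Gamma-\Gamma\|\lesssim\iota,\qquad|\mathbb E_n[\chi_a\xi]|\lesssim\iota,$$
$$|\beta_a^T(0,\xi_j)|\le\tfrac14,\qquad|\xi_j|\lesssim\sqrt r,\qquad\|u^T\xi\|_4\lesssim\omega|u| .$$
The first two follow from Markov's inequality, since $\mathbb E\|\hat\Gamma-\Gamma\|_F^2$ and the sum of $\mathbb E|\mathbb E_n[\chi_a\xi]|^2$ over all indicators are $\lesssim r^2/n$. The next two follow from Gaussian tail bounds and $\omega\sqrt{\log n}\le\delta$. The last is Lemma 4.

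The last bound gives $\mathbb E_n|\Pi_{\hat U_m}\xi|^2\lesssim\delta^2$. As in Section A.2, the initial error fraction $\alpha$ is then at most $\delta$. In every round, Hölder's inequality and the bounds above give $|\hat\beta_a-\beta_a|\lesssim\alpha^{3/4}+\iota$.

Row $j$ is mislabeled only if $|\hat X_j^T(\hat\beta_a-\beta_a)|\ge1/4$ for some $a$. Hence (11) holds with $\iota$ in place of $\epsilon_m$, and $\alpha\lesssim\iota^2$ before the last round. In that round, $|\hat X_j^T(\hat\beta_a-\beta_a)|\lesssim\iota\sqrt r\le\delta^{12}$ for all $j$, so no errors remain. ∎

### A.5 Proofs of supplementary statements

**Proof of Lemma 1.** In this proof, constants depend only on $\pi_0$. Define $z_j^\circ$ like $z_j$, using the population probabilities of the classes. Its blocks are independent, centered and bounded, and they have identity covariance. Thus $b^Tz_j^\circ$ is sub-Gaussian, and Lemma 4 gives A2 for $z^\circ$.

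For A3, we use the small-ball method of Koltchinskii and Mendelson (2015). Let $q=a+b^Tz^\circ+z^{\circ T}Bz^\circ$, where $B$ has zero diagonal blocks. Then $\mathbb Eq^2=a^2+|b|^2+2\|B\|_F^2$. Functions of degree two on a product of probability spaces with atoms of mass at least $\pi_0$ satisfy $\mathbb Eq^4\le C(\mathbb Eq^2)^2$ (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality gives $\mathbb P(q^2\ge\mathbb Eq^2/2)\ge c$.

These events are unions of two half-spaces in a space of dimension $O(r^2)$, so they have VC dimension $O(r^2)$. By the uniform law of large numbers for VC classes, when $n\ge C_1r^2$ all of them have empirical frequency at least $c/2$, except with probability $e^{-c'n}$. This proves A3 for $z^\circ$.

By the Chernoff and bounded differences inequalities, with probability at least $1-Ce^{-c\sqrt n}$ all class proportions are within a factor of two of their means, and $|\mathbb E_nz^\circ|\le1$. Then A1 holds, and $z_j=N(z_j^\circ-\mathbb E_nz^\circ)$ for a block-diagonal $N$ with singular values in $[2^{-1/2},2^{1/2}]$. This substitution preserves zero diagonal blocks. It changes the coefficient norms in A2 and A3 by bounded factors. ∎

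**Proof of Lemma 2.** By the Courant–Fischer theorem, $F$ has $\dim U$ singular values that are at most $\epsilon$, and all others are at least $\gamma$. Hence $\dim\hat U=\dim U$, and $|Fv|\ge\gamma|(I-\Pi_{\hat U})v|$ for all $v$. Therefore
$$\|\Pi_{\hat U}-\Pi_U\|_F^2=2\|(I-\Pi_{\hat U})\Pi_U\|_F^2\le2\epsilon^2/\gamma^2.\qquad∎$$

**Proof of Lemma 3.** The function $z_m^TD_mz_m$ depends only on $c_m$. It has mean $\mathrm{tr}D_m$ and is bounded by $\kappa^2\|D_m\|_F$. Expanding it in the orthonormal basis $(1,\varphi_m)$ proves (a).

For (b), write $T^TBT=D+B'$, where $D\in\mathcal D$ and $B'$ has zero diagonal blocks. Put $b'=T^T(b+2Bh)+\ell(D)$. Then
$$b^Tx+x^TBx=\text{const}+b'^Tz+z^TB'z .$$
The linear bijection $(b,B)\mapsto(b',B',D)$ and its inverse have norms $\lesssim1$. By A3, $\|F(b,B)\|_2^2\ge\kappa^{-2}(|b'|^2+\|B'\|_F^2)$. So $\mathcal K$ is the set where $b'=0$ and $B'=0$, and $\|Fv\|_2\gtrsim\mathrm{dist}(v,\mathcal K)$.

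For (c), let $\mathcal P(b,B)=B$. By (b), $\mathcal P$ maps $\mathcal K$ onto $\mathcal L$, and $\|\mathcal Pv\|_F\gtrsim|v|$ on $\mathcal K$. The hypothesis implies that $\dim\hat{\mathcal K}=\dim\mathcal K$ and that the same lower bound holds on $\hat{\mathcal K}$. Hence $\dim\hat{\mathcal L}=\dim\mathcal L$. Since $(I-\Pi_{\mathcal L})\mathcal P\Pi_{\mathcal K}=0$,
$$\|\Pi_{\hat{\mathcal L}}-\Pi_{\mathcal L}\|_F=\sqrt2\,\|(I-\Pi_{\mathcal L})\Pi_{\hat{\mathcal L}}\|_F\lesssim\|(I-\Pi_{\mathcal L})\mathcal P\Pi_{\hat{\mathcal K}}\|_F\le\|\Pi_{\hat{\mathcal K}}-\Pi_{\mathcal K}\|_F .\qquad∎$$

**Proof of Lemma 4.** Fix a unit vector $b$, and let $k=\lceil\sqrt n\rceil$. Let $g_1,\dots,g_n$ be independent standard Gaussians. Expanding the power and comparing moments gives
$$\mathbb E\Big(\sum_j(b^T\xi_j)^4\Big)^k\le L^{4k}\,\mathbb E\Big(\sum_jg_j^4\Big)^k\le\left(CL(n^{1/4}+\sqrt k)\right)^{4k}.$$
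The last step is Gaussian concentration for the $1$-Lipschitz $\ell_4$ norm. By Markov's inequality, $\|b^T\xi\|_4\le C'L$ except with probability $e^{-4k}$. A union bound over a $1/2$-net of the sphere, of size at most $5^r\le e^{2\sqrt n}$, completes the proof. ∎
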